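# On the Strength of the 2-Circulant Inequalities for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *2-circulant* inequalities can be used to tighten the linear programming bound that the triangle inequalities give for the *max-cut* problem. We determine exactly how large the improvement can be. For non-negative weights, the new bound is at least 9/10 of the old one, and at least 54/61 of it if switched inequalities are used as well. For arbitrary weights, with switching, the trade-off between the two bounds is an explicit polygonal curve with infinitely many pieces. All of these limits are attained, and the five-node inequalities suffice to attain them.

**Keywords:** max-cut problem, polyhedral combinatorics, worst-case analysis.

## 1 Introduction

In the *max-cut* problem, one must split the nodes of an edge-weighted graph into two sets, so that the edges joining the two sets have the largest possible total weight. The standard *linear programming* (LP) relaxation consists of the *triangle* inequalities [2]. One way to strengthen it is to add the *2-circulant* inequalities of Poljak & Turzík [14].

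Kaparis & Letchford [10] gave a simple separation algorithm for a generalisation of these inequalities, and tested it on random instances with up to 55 nodes. For positive weights, their averages correspond to a drop of roughly 10–11% in the upper bound, and *switched* inequalities made no further difference. For weights $\pm1$, the switched inequalities closed 94–100% of the gap.

This prompts a question that does not seem to have been asked: *what is the most that the 2-circulant inequalities can do for the triangle bound?* Our answer has three parts.

- For non-negative weights, without switching, the largest possible drop is exactly 10%.
- For non-negative weights, with switching, it is exactly $7/61\approx 11.5\%$.
- For arbitrary weights, with switching, we find the entire trade-off between the two bounds. Call the amount by which a bound falls short of the total positive weight, divided by the total absolute weight, its *deficit*. The largest possible new deficit, as a function of the old one, is the polygonal curve with corners
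$$\left(\tfrac13,\tfrac25\right),\ \left(\tfrac16,\tfrac4{15}\right),\ \left(\tfrac1{12},\tfrac8{45}\right),\ \left(\tfrac1{24},\tfrac{16}{135}\right),\ \ldots$$

The last two answers do not change if the switched odd bicycle wheel inequalities are added too. We also find the exact curve when odd clique inequalities up to any given order are included. One consequence is that, on the random instances of [10], the share of the gap closed is at most $40\%+o(1)$, with high probability, as the number of nodes grows.

Section 2 covers earlier work. The limits are proved in Section 3, instances that attain them are built in Section 4, and Section 5 lists some open questions. We work on the complete graph with node set $V_n=\{1,\ldots,n\}$ and edge set $E_n$. Weight vectors $w\in\mathbb R^{E_n}$ are non-zero. A *point* is a vector $x\in[0,1]^{E_n}$, and we set $x_{ii}=0$.

## 2 Literature Review

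We recall only what is needed here. The standard reference is [4].

### 2.1 Valid inequalities and switching

As in [10], a bar marks a node that has been switched. A *literal* is a node $i$ or a barred node $\bar i$, and two bars cancel. Given a point $x$, let
$$u(i,j)=u(\bar i,\bar j)=1-x_{ij},\qquad u(i,\bar j)=u(\bar i,j)=x_{ij}.$$
Thus $u(p,\bar q)=1-u(p,q)$ for all literals $p,q$. In the inequalities below, the literals are arbitrary, and nodes may be repeated. In particular, all switchings are included.

The *triangle* inequalities are
$$s(p,q,r):=u(p,q)+u(p,r)+u(q,r)-1\ \ge\ 0. \tag{1}$$
They define the *metric polytope* $\mathrm{MET}_n$. The *odd clique* inequalities of order $2h+1$ are
$$\sum_{1\le i<j\le 2h+1}u(p_i,p_j)\ \ge\ h^2, \tag{2}$$
and those of order five are called *pentagonal*. For odd $c\ge3$, the *odd bicycle wheel* inequalities are
$$u(q,r)+\sum_{i=1}^c\big(u(q,p_i)+u(r,p_i)+u(p_i,p_{i+1})\big)\ \ge\ c+1, \tag{3}$$
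where $p_{c+1}=p_1$. All of these are valid for cuts [2, 4].

For odd $c\ge5$, we write the *switched 2-circulant* inequalities as
$$\sum_{i=1}^c\big(u(p_i,p_{i+1})+u(p_i,p_{i+2})\big)\ \ge\ (c+3)/2. \tag{4}$$
Here $p_{i+c}=p_i$ for all integers $i$ if $c\equiv1 \pmod 4$, and $p_{i+c}=\bar p_i$ if $c\equiv3\pmod 4$. Taking $c\equiv 1\pmod 4$ and no bars gives the *unswitched* inequalities of [14].

The case $c\equiv3\pmod 4$ is included because our induction passes through it. We claim no novelty for it (see [11] for generalised 2-circulant inequalities), and its validity will follow from Proposition 1. Note that (3) with $c=3$ and (4) with $c=5$ are the pentagonal inequalities.

### 2.2 Separation

Gerards [8] showed that the unswitched odd bicycle wheel inequalities can be separated in polynomial time. Letchford [12] used lift-and-project to separate a family containing all switchings of the odd bicycle wheel and Poljak–Turzík inequalities. Letchford & Sørensen [13] obtained another such family from $\{0,\frac12\}$-cuts. The two $O(n^5)$ algorithms in [10] return inequalities of the form (4) with $c\equiv1\pmod 4$, the first without bars and the second with them.

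### 2.3 Strength of relaxations

Relaxations of max-cut are usually compared with the integer optimum. The worst ratio for $\mathrm{MET}_n$ tends to 2 [15], and it still does after any fixed number of Sherali–Adams rounds [3, 7]. That measure therefore cannot distinguish the relaxations considered here.

On dense random graphs, the ratio tends to $4/3$ for $\mathrm{MET}_n$ [15], and Avis & Umemoto [1] showed that it tends to $6/5$ once the pentagonal inequalities are added. This is a drop of 10%, closing 40% of the gap. We know of no earlier sharp limit on the drop that holds for all instances.

The idea of comparing two relaxations directly comes from the work of Goemans [9] on the travelling salesman problem. In his setting, the worst objective is the left-hand side of a single added inequality. Switched inequalities have coefficients of both signs, and our extremal instances combine many of them.

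Our proofs apply a fixed function to every coordinate of a point. Such *metric transforms* are classical. In particular, Deza & Maehara [5] studied the powers of a metric, and the exponents $\log_2(1+1/m)$ and complete bipartite extremal examples occur in that work (see also [4, Chapter 9]). Our treatment of the odd clique inequalities adapts those ideas to the metric polytope. The tori in Section 4 resemble those that arise in parallel repetition of the odd cycle game [6].

## 3 Limits on the Improvement

For $m\ge2$, let $P_m$ be the set of points that satisfy (1), (3), (4), and (2) for all $h\le m$. Thus $P_2$ is defined by the triangle, odd bicycle wheel and switched 2-circulant inequalities. Let $z_T$ and $z_m$ be the maxima of $w^Tx$ over $\mathrm{MET}_n$ and $P_m$, respectively. Let $z_C$ be the maximum subject to the triangle and unswitched 2-circulant inequalities.

Subsection 3.1 gives a local condition that guarantees membership of $P_2$. Subsections 3.2 and 3.3 show how to enforce it at small cost.

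### 3.1 Blunt points

The *sides* of a triple of literals are the three values of $u$ in (1), and its *slack* is $s(p,q,r)$. The triple is *proper* if its three nodes are distinct. The sides of an improper triple have the form $(0,t,1-t)$ or $(t,t,1)$.

**Lemma 1** *Let $q_0,\ldots,q_k$ be literals, with $k\ge2$. Let $r_j=q_0$ for even $j$ and $r_j=\bar q_0$ for odd $j$. Then*
$$s(q_0,\ldots,q_k):=\sum_{j=1}^{k}u(q_{j-1},q_j)+u(r_k,q_k)-1=\sum_{j=2}^k s(r_j,q_{j-1},q_j).$$

**Proof.** The right-hand side telescopes, since $u(r_j,q_j)+u(r_{j+1},q_j)=1$. □

**Lemma 2** *The slack $L$ of the pentagonal inequality on $p_1,\ldots,p_5$ satisfies*
$$L+2u(p_1,p_2)=s(p_1,p_2,p_3)+s(p_1,p_2,p_4)+s(p_1,p_2,p_5)+s(p_3,p_4,p_5), \tag{5}$$
$$L+2u(p_1,\bar p_2)=s(p_1,p_3,p_4)+s(p_2,p_3,p_5)+s(p_2,p_4,p_5,p_1). \tag{6}$$
*In particular, a pentagonal inequality with a repeated node is valid for $\mathrm{MET}_n$.*

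**Proof.** The identities follow by expanding. If $p_1$ and $p_2$ have the same node, then $u(p_1,p_2)$ or $u(p_1,\bar p_2)$ is zero. □

**Definition 1** *A point is "blunt" if it satisfies the pentagonal inequalities, and every triple with smallest side $a$ has slack at least $\min\{a/2,\,1/7\}$.*

Improper triples always meet this condition, and incidence vectors of cuts are blunt. Note also that the condition on a triple is preserved when any side is increased.

**Lemma 3** *Let $x$ be blunt and let $0\le\eta\le2/7$. Move each coordinate of $x$ to the nearest value in $[\eta,1-\eta]$. The new point is blunt, and each of its proper triples has slack at least $\eta/2$.*

**Proof.** Consider a proper triple. If no side has decreased, the condition in Definition 1 still holds. Otherwise, the largest side is now $1-\eta$ and the middle one is at least $\eta$, so the slack is at least the smallest side. As all sides are now at least $\eta$, the slack is at least $\eta/2$ in both cases.

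Now consider a pentagonal inequality on distinct nodes. If no term has decreased, it still holds. Otherwise, we may assume that $u(p_1,\bar p_2)=\eta$. By Lemma 1, the right-hand side of (6) is a sum of four slacks of proper triples. Hence $L\ge0$. □

The next result disposes of the inequalities of all lengths at once.

**Proposition 1** *Every blunt point lies in $P_2$.*

**Proof.** We prove (3) and (4) for all blunt points, by induction on $c$. The shortest inequality in each family is pentagonal. So we assume that $c\ge5$ in (3) and $c\ge7$ in (4).

Create one new node for each position in the list of literals, and let $u$ take the same values on the new nodes as on the corresponding literals. This yields another blunt point. Hence we may assume that the nodes in the inequality are distinct. Let $L$ be its slack, and let $\eta$ be the smallest of the terms $u(\cdot,\cdot)$ on its left-hand side.

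Suppose first that $\eta\ge2/7$. Any triple whose sides are all terms then has slack at least $1/7$. The left-hand side of (3) is
$$u(q,r)+\tfrac12\sum_{i=1}^c\big(s(q,p_i,p_{i+1})+s(r,p_i,p_{i+1})+2\big)\ \ge\ \frac{2+8c}{7}\ \ge\ c+1.$$
As in Lemma 2 of [10], twice the left-hand side of (4) is
$$\sum_{i=1}^c\big(s(p_i,p_{i+1},p_{i+2})+1+u(p_i,p_{i+2})\big), \tag{7}$$
which is at least $10c/7\ge c+3$.

Now suppose that $\eta<2/7$, and apply Lemma 3. No term increases, and the smallest term is still $\eta$. So it suffices to treat the new point, at which every proper triple has slack at least $\eta/2$. Up to symmetry, there are five possibilities for the smallest term. In each case, we use Lemma 1 to count the proper triples on the right of an identity.

*Case 1: the inequality is (4), and $\eta=u(p_0,p_1)$.* We have
$$L+2\eta=\sum_{j=0}^{(c-1)/2}s(p_{2j},p_{2j+1},p_{2j+2})+s(p_1,p_3,\ldots,p_c).$$
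Indeed, the sum contains $u(p_0,p_1)$ twice, and the closing term of the last expression equals $u(p_0,p_1)$ for both residues of $c$. There are $c-1\ge4$ triples, so $L\ge0$.

*Case 2: the inequality is (4), and $\eta=u(p_0,p_2)$.* Let $L'$ be the slack of the inequality (4) of length $c-2$ on $p_3,\ldots,p_c$. It lacks the seven terms that involve $p_1$ or $p_2$. Since the residue of the length has changed, its three new terms are $u(p_{-1},\bar p_3)$, $u(p_0,\bar p_3)$ and $u(p_0,\bar p_4)$. Therefore
$$L+2\eta=L'+s(p_0,p_1,p_2)+s(p_0,p_2,p_3)+s(p_0,p_2,p_4)+s(p_{-1},p_1,p_3).$$
By induction $L'\ge0$, and so $L\ge0$.

*Case 3: the inequality is (3), and $\eta=u(q,r)$.* We have
$$L+(c-1)\eta=\sum_{i=1}^c s(q,r,p_i)+s(p_1,\ldots,p_c).$$
There are $2(c-1)$ triples, so $L\ge0$.

*Case 4: the inequality is (3), and $\eta=u(q,p_1)$.* With $i$ running from 1 to $c$, we have
$$L+2\eta=s(q,r,p_1)+\sum_{i\text{ odd}}s(q,p_i,p_{i+1})+\sum_{i\text{ even}}s(r,p_i,p_{i+1}).$$
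There are $c+1\ge4$ triples, so $L\ge0$.

*Case 5: the inequality is (3), and $\eta=u(p_1,p_2)$.* Let $L'$ be the slack of the inequality (3) on $q,r,p_3,\ldots,p_c$. Then
$$L+2\eta=L'+s(q,p_1,p_2)+s(r,p_1,p_2)+s(p_c,p_1,p_2,p_3).$$
There are four triples, and $L'\ge0$ by induction. So $L\ge0$. □

### 3.2 Non-negative weights

Define increasing continuous functions $\alpha$ and $\beta$ on $[0,1]$ by the following table. They satisfy $\alpha(t)+\beta(1-t)=61$.

| | $0\le t\le 1/3$ | $1/3\le t\le 2/3$ | $2/3\le t\le1$ |
|---|---|---|---|
| $\alpha(t)$ | $10.5+40.5t$ | $12+36t$ | $54t$ |
| $\beta(t)$ | $7+54t$ | $13+36t$ | $10+40.5t$ |

**Lemma 4** *If $x\in\mathrm{MET}_n$, then the point $x'$ given by $x'_e=\alpha(x_e)/61$ is blunt.*

**Proof.** We measure all quantities at $x'$ in units of $1/61$. For literals on distinct nodes, a value $u$ becomes $\alpha(u)$ if exactly one literal is barred, and $\beta(u)$ otherwise. We call these *$\alpha$-pairs* and *$\beta$-pairs*.

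*Triples.* Take a proper triple, and let $\mu$ be the minimum of 18 and its three new sides. We claim that its new slack $S$ is at least $\mu/2$. This suffices, as $9/61>1/7$. Since $S-\mu/2$ is non-decreasing in the old sides $a,b,d$, we may assume that $a+b+d=1$.

Suppose that all three pairs are $\beta$-pairs, with $a\le b\le d$. We show that $\frac12\beta(a)+\beta(b)+\beta(d)\ge61$. The lines $b=1/3$ and $d=2/3$ cut the domain into pieces on which this expression is affine. The vertices of the pieces are
$$(0,0,1),\quad(\tfrac16,\tfrac16,\tfrac23),\quad(0,\tfrac13,\tfrac23),\quad(0,\tfrac12,\tfrac12),\quad(\tfrac13,\tfrac13,\tfrac13),$$
and the values there are $61$, $61$, $65.5$, $65.5$ and $62.5$.

Otherwise, there are exactly two $\alpha$-pairs, with old sides $a\le b$, and $S=\alpha(a)+\alpha(b)-\alpha(a+b)$. If $a+b\le2/3$, concavity of $\alpha$ on $[0,2/3]$ gives $S\ge2\alpha(a)-\alpha(2a)$. This is at least $\alpha(a)/2$, because $\alpha(2a)\le12+72a\le\frac32\alpha(a)$ for $a\le1/3$.

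If $a+b>2/3$, then $d<1/3<b$ and $\alpha(b)\ge12+36b$. Hence
$$S\ \ge\ \alpha(a)-36a+18d-6=\begin{cases}\alpha(a)/9+\beta(d)/3+1&\text{if }a\le1/3,\\ \beta(d)/3+11/3&\text{if }1/3<a\le1/2.\end{cases}$$
Since $\mu\le18$, both expressions are at least $\mu/2$. This proves the claim.

*Pentagonal inequalities.* By Lemma 2, we may assume that the five nodes are distinct. We must show that the ten new terms sum to at least 244. If the smallest is at most 18, this follows from (5) and the claim.

Otherwise, every old term exceeds $1/6$, since $\alpha(1/6)$ and $\beta(1/6)$ are below 18. Call a pair *short* if its old term is below $1/3$. Let $\tau<1/6$ be the largest shortfall from $1/3$, with $\tau=0$ if no pair is short. The old terms sum to at least $10/3+2\tau$. This is clear if $\tau=0$, and follows from (5) otherwise.

The new term of an $\alpha$-pair is at least $12+36u$, less $4.5\tau$ if the pair is short. That of a $\beta$-pair is at least $13+36u$, less $18\tau$ if the pair is short. By (1), the short pairs form a triangle-free graph, so there are at most six of them. If there are $N_1$ $\beta$-pairs, of which $N_2$ are short, the new terms therefore sum to at least
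$$240+N_1+(45-13.5N_2)\tau.$$
The bars split the five literals as $3+2$, $4+1$ or $5+0$. Then $N_1$ is 4, 6 or 10, and $N_2$ is at most 3, 4 or 6, respectively. The sum is thus at least $244+4.5\tau$, $246-9\tau$ or $250-36\tau$. Each of these is at least 244. □

**Theorem 1** *If $w\ge0$, then $z_C\ge\frac9{10}z_T$ and $z_2\ge\frac{54}{61}z_T$.*

**Proof.** Let $x$ be optimal over $\mathrm{MET}_n$. The point $x'$ of Lemma 4 lies in $P_2$, by Proposition 1. The second bound follows, since $\alpha(t)\ge54t$ on $[0,1]$.

For the first bound, note that $\frac9{10}x\in\mathrm{MET}_n$, because $0\in\mathrm{MET}_n$. An unswitched inequality (4) says that a sum of $2c$ variables is at most $3(c-1)/2$. If $c=5$, averaging ten triangle inequalities shows that this sum is at most $20/3$ at $x$. If $c\ge9$, the terms $u(p_i,p_{i+2})$ form a closed walk of odd length, and so they sum to at least 1 by Lemma 1. Then (7) is at least $c+1$, and the sum of variables is at most $(3c-1)/2$. In both cases, $\frac9{10}x$ satisfies the inequality. □

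### 3.3 Arbitrary weights

Let $W^+=\sum_e\max\{w_e,0\}$ and $W^-=\sum_e\max\{-w_e,0\}$. The *deficit* of a point $x$ is
$$\frac{W^+-w^Tx}{W^++W^-}=\frac{\sum_{w_e>0}w_e(1-x_e)+\sum_{w_e<0}|w_e|\,x_e}{\sum_e|w_e|}.$$
It is a weighted mean of values of $u$. Let $\delta_T$ and $\delta_m$ be its minima over $\mathrm{MET}_n$ and $P_m$. Since $[1/3,2/3]^{E_n}\subseteq\mathrm{MET}_n$, we have $0\le\delta_T\le1/3$.

**Definition 2** *Given $m\ge2$, let $\rho=m/(m+1)$. For $j=0,1,2,\ldots$, let*
$$t_j=\frac{1}{3\cdot2^j},\qquad \ell_j(t)=\frac{\rho^j\,(m-1+3\cdot2^jt)}{2m+1}.$$
*For $0\le t\le1/3$, let $\phi_m(t)=\inf_j\ell_j(t)$.*

One has $\ell_{j+1}(t)\le\ell_j(t)$ if and only if $t\le t_j$. So $\phi_m$ is concave and strictly increasing, with $\phi_m(0)=0$. Its graph is the polygonal curve through the points
$$\Big(t_j,\ \frac{m}{2m+1}\,\rho^j\Big),\qquad j\ge0.$$
For $m=2$, this is the curve in the introduction.

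**Lemma 5** *Suppose that the sides $a\le b\le d$ of every proper triple satisfy*
$$a/m+b+d\ \ge\ 1. \tag{8}$$
*Then the point lies in $P_m$.*

**Proof.** Improper triples also satisfy (8). Consider an inequality (2) with $1\le h\le m$, slack $L$ and smallest term $\eta=u(p,q)$. We show by induction on $h$ that $L\ge\eta\,(h-h^2/m)$.

Deleting $p$ and $q$ leaves an inequality of order $2h-1$, whose terms are all at least $\eta$. Its slack $L'$ is therefore at least $\eta\,(h-1-(h-1)^2/m)$, where $L'=0$ if $h=1$. Summing over the $2h-1$ remaining literals $r$, and using (8), we get
$$L=L'+\eta+\sum_r\big(u(p,r)+u(q,r)-1\big)\ \ge\ L'+\eta-(2h-1)\eta/m.$$
This completes the induction, so (2) holds for $h\le m$.

In particular, the pentagonal inequalities hold. Moreover, (8) gives each triple a slack of at least $a/2$. So the point is blunt, and Proposition 1 applies. □

**Theorem 2** *For every weight vector and every $m\ge2$, we have $\delta_m\le\phi_m(\delta_T)$.*

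**Proof.** Fix $k\ge0$, and let $f=\min\{\ell_0,\ldots,\ell_k\}$ on $[0,2/3]$. On $[1/3,2/3]$, we have $f=\ell_0$ and $\ell_0(t)+\ell_0(1-t)=1$. So $f$ extends to an increasing continuous function from $[0,1]$ to $[0,1]$ with $f(t)+f(1-t)=1$. It is concave on $[0,2/3]$. Since $\rho\,\ell_j(2t)=\ell_{j+1}(t)$, and $\ell_1\le\ell_0$ on $[0,1/3]$, we also have
$$f(2t)\le(1+1/m)\,f(t)\qquad(0\le t\le1/3). \tag{9}$$

Let $x$ be optimal over $\mathrm{MET}_n$, and set $x'_e=f(x_e)$. For literals on distinct nodes, each value $u$ becomes $f(u)$. We verify (8) at $x'$, for a proper triple with old sides $a\le b\le d$.

If $a\ge1/3$, all new sides are at least $m/(2m+1)$, and (8) follows. Otherwise, let $b'=\min\{b,(1-a)/2\}$. Then $a\le b'$, $a+b'\le2/3$ and $d\ge1-a-b'$. Using monotonicity, concavity and (9) in turn, we get
$$f(b)+f(d)\ \ge\ 1+f(b')-f(a+b')\ \ge\ 1+f(a)-f(2a)\ \ge\ 1-f(a)/m.$$
Hence $x'\in P_m$, by Lemma 5.

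Finally, $f(0)=\ell_k(0)$, and no piece of $f$ is steeper than $\ell_k$. So $f\le\ell_k$ on the whole of $[0,1]$, and the deficit of $x'$ is at most $\ell_k(\delta_T)$. As $k$ was arbitrary, the result follows. □

**Corollary 1** *For every weight vector, writing $W=\sum_e w_e$, we have*
$$z_2+W^-\ \ge\ \tfrac{22}{25}\,(z_T+W^-)\qquad\text{and}\qquad z_2-W/2\ \ge\ \tfrac35\,(z_T-W/2).$$

**Proof.** For $m=2$, we have $\phi_2(t)\le0.7\,\ell_1(t)+0.3\,\ell_2(t)=(3+22t)/25$ and $\phi_2(t)\le\ell_0(t)=(1+3t)/5$. Thus $1-\delta_2\ge\frac{22}{25}(1-\delta_T)$ and $\frac12-\delta_2\ge\frac35(\frac12-\delta_T)$. Now multiply by $W^++W^-$. □

**Corollary 2** *Let the weights be independent and uniform on $\{1,\ldots,10\}$, or on $\{-1,1\}$, as in [10]. With probability tending to 1, passing from $\mathrm{MET}_n$ to $P_2$ closes at most a fraction $2/5+O(n^{-1/2})$ of the gap between $z_T$ and the optimum.*

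**Proof.** By Hoeffding's inequality and a union bound over all cuts, the optimum is at most $W/2+O(n^{3/2})$ with probability tending to 1. Since $\delta_T\le1/3$, we have $z_T-W/2\ge\binom n2/6$. By Corollary 1, $z_T-z_2\le\frac25(z_T-W/2)$. □

The figures of 94–100% in [10] are therefore an effect of the small size of the instances.

## 4 Extremal Instances

We now show that Theorems 1 and 2 are exact. The instances are symmetric enough that averaging one odd clique inequality relates the values of $x$ at two consecutive length scales. These relations can then be chained together.

### 4.1 A double cover of a torus

Fix $m\ge2$ and $k\ge0$. Let $M=3\cdot2^k$, and let $N$ be an integer large enough for Lemma 7 below. Define the finite group
$$\Gamma=\mathbb Z^N\big/\big\{Mv:\ v\in\mathbb Z^N,\ \textstyle\sum_i v_i\text{ even}\big\}.$$
For $p\in\Gamma$, let $\bar p$ be obtained by adding $\pm M$ to one coordinate. The choice of sign and coordinate does not matter. We take one element of each pair $\{p,\bar p\}$ as a node, so that $n=M^N$ and $\Gamma$ is the set of literals.

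Let $\lambda_j=2^{k-j}$ and $\nu_j=(4m-1)(2m)^j$ for $0\le j\le k$, and let $\kappa_j=(m-1)\nu_{j-1}$ for $1\le j\le k$.

**Definition 3** *A pair $(p,q)$ of elements of $\Gamma$ has "type $j$" if $q=p+v$ for an integer vector $v$ whose non-zero entries are as follows: $\nu_j$ entries of absolute value $\lambda_j$, and $2\kappa_i$ entries of absolute value $\lambda_i$ for each $i$ with $j<i\le k$.*

Such a pair has two distinct nodes. It keeps its type if it is reversed, or if both elements are barred.

Let $\mathcal G$ be the group of permutations of $\Gamma$ generated by translations, permutations of coordinates and changes of sign of coordinates. Its elements commute with barring, and it acts transitively on the pairs of each type.

**Lemma 6** *There is a point $x^*\in\mathrm{MET}_n$ at which $u(p,\bar q)\le t_j$ for every $j\le k$ and every pair $(p,q)$ of type $j$.*

**Proof.** Let $d(p,q)=\min\{\|v\|_\infty: q=p+v\}/M$. This is a translation-invariant metric on $\Gamma$, with $d(p,\bar p)=1$. So $d(p,q)+d(p,\bar q)\ge1$. Reducing entries modulo $M$ shows that one of these two distances is at most $1/2$.

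Put $u(p,q)=d(p,\bar q)$ if $d(p,\bar q)\le1/2$, and $u(p,q)=1-d(p,q)$ otherwise. Then $u$ is symmetric, $u(p,p)=1$ and $u(p,q)+u(p,\bar q)=1$. Hence $u$ comes from a point $x^*$. In all cases, $u(p,q)\ge1-d(p,q)$.

A triple with two sides of at least $1/2$ satisfies (1). In any other triple, we may assume that $u(p,q)$ and $u(p,r)$ are below $1/2$. Then
$$u(p,q)+u(p,r)=d(\bar p,q)+d(\bar p,r)\ \ge\ d(q,r)\ \ge\ 1-u(q,r).$$
So $x^*\in\mathrm{MET}_n$. Lastly, a pair of type $j$ has $u(p,\bar q)=d(p,q)\le\lambda_j/M=t_j$. □

**Lemma 7** *If $N$ is large enough, the following hold.*

*(a) There are $p_1,\ldots,p_{2m+1}\in\Gamma$ such that $(p_i,\bar p_l)$ has type 0 whenever $i\ne l$.*

*(b) For $0\le j<k$, there are disjoint sets $A,B\subset\Gamma$, of sizes $m$ and $m+1$, such that pairs within $A$ or within $B$ have type $j$, and pairs between $A$ and $B$ have type $j+1$.*

**Proof.** We build integer vectors from two kinds of coordinates, and pad them with zeros. In a *double* coordinate of size $\lambda$, two chosen vectors have entries $\lambda$ and $-\lambda$, and the others have 0. In a *single* coordinate, one chosen vector has entry $\lambda$, and the others have 0. Giving every vector $\kappa_i$ single coordinates of size $\lambda_i$ contributes $2\kappa_i$ entries $\pm\lambda_i$ to every difference.

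For (a), do this for $1\le i\le k$, and give every pair one double coordinate of size $\lambda_0=M/3$. On the double coordinates, $p_l-p_i$ has one entry $\pm2M/3$ and $4m-2$ entries $\pm M/3$. Barring $p_l$ turns the first of these into $\mp M/3$, leaving $\nu_0$ entries $\pm\lambda_0$.

For (b), start with two sets of $m+1$ vectors. Use single coordinates for $j+2\le i\le k$, and give every pair within a set $\nu_j$ double coordinates of size $\lambda_{j+1}$. On the double coordinates, a difference within a set has $\nu_j$ entries $\pm\lambda_j$ and $2(m-1)\nu_j=2\kappa_{j+1}$ entries $\pm\lambda_{j+1}$. A difference between the sets has $2m\nu_j=\nu_{j+1}$ entries $\pm\lambda_{j+1}$. Now discard one vector. □

### 4.2 Attaining the limits

**Theorem 3** *For every $m\ge2$ and $t\in[0,1/3]$, there is an instance with $\delta_T=t$ and $\delta_m=\phi_m(t)$. The triangle inequalities and the odd clique inequalities of order $2m+1$ already force this deficit.*

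**Proof.** The case $t=0$ is trivial. Suppose next that $t=t_k$. Give the edge $\{i,l\}$ weight $1$ if $(i,\bar l)$ has type $k$, weight $-1$ if $(i,l)$ has type $k$, and weight 0 otherwise. The first two cases exclude each other, since $d(i,l)+d(i,\bar l)\ge1>2t_k$.

Let $D_j$ be the mean of $u(p,\bar q)$ over all pairs $(p,q)$ of type $j$. Then $D_k$ is the deficit, and Lemma 6 gives $\delta_T\le t_k$.

Now let $x$ satisfy (2) for $h=m$. Apply this inequality to the literals in Lemma 7(a), and average over their images under $\mathcal G$. We obtain $m(2m+1)D_0\ge m^2$.

Do the same for the literals $A\cup\bar B$ from Lemma 7(b). There are $m^2$ pairs within the two sets and $m(m+1)$ pairs between them, so
$$m^2(1-D_j)+m(m+1)D_{j+1}\ \ge\ m^2.$$
That is, $D_{j+1}\ge\rho D_j$. It follows that $D_k\ge\rho^k m/(2m+1)=\phi_m(t_k)$.

If $t=\theta t_k+(1-\theta)t_{k+1}$ with $0<\theta<1$, take the disjoint union of the instances for $k$ and $k+1$, scaled to have total absolute weights $\theta$ and $1-\theta$. The two points from Lemma 6 combine into a point of the metric polytope, if all edges between the parts receive the value $1/2$. So $\delta_T\le t$. Applying the lower bound to each part gives a deficit of at least $\phi_m(t)$.

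In all cases, Theorem 2 now yields $\phi_m(t)\le\delta_m\le\phi_m(\delta_T)\le\phi_m(t)$. Equality holds throughout, and $\delta_T=t$ because $\phi_m$ is strictly increasing. □

Taking $m=2$ and $t=1/6$ or $t=1/3$ shows that both constants in Corollary 1 are attained. We remark that $\phi_2(t)$ has order $t^{\log_2(3/2)}$ near zero. So, although the upper bound changes little, the deficit can grow by an arbitrarily large factor.

**Theorem 4** *Each of the two bounds in Theorem 1 holds at equality for some $w\ge0$. In both cases, the 2-circulant inequalities with $c=5$ achieve the whole improvement.*

**Proof.** For $n=5$ and unit weights, we have $z_T=20/3$ and $z_C=6$.

For the second bound, let $m=2$ and $k=1$, and now regard *every* element of $\Gamma$ as a separate node. A bar then denotes only the translation in $\Gamma$. Given a point $x$ on these nodes, let $X$ be the mean of $x_{pq}$ over the pairs $(p,q)$ of type 0. Let $Y_j$ be the mean of $x_{p\bar q}$ over the pairs $(p,q)$ of type $j$. We maximise $4Y_0+9Y_1$, which has non-negative coefficients.

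With $u$ as in Lemma 6, the point given by $x_{pq}=1-u(p,q)$ satisfies all triangle inequalities. It has $Y_0\ge2/3$ and $Y_1\ge5/6$. Hence $z_T\ge61/6$.

Now let $x$ satisfy the pentagonal inequalities. Take the nodes $p_1,p_2,p_3,\bar p_4,\bar p_5$ from Lemma 7(a), and switch on the last two. The resulting inequality says that the four variables within the two groups sum to no more than the six variables between them. Averaging over $\mathcal G$ gives
$$4Y_0\le6X.$$
The unswitched pentagonal inequality on the nodes $A\cup\bar B$ from Lemma 7(b) similarly gives
$$4X+6Y_1\le6.$$
Therefore $4Y_0+9Y_1\le6X+9Y_1\le9\le\frac{54}{61}z_T$. Theorem 1 supplies the reverse inequality. □

## 5 Concluding Remarks

We have found the largest improvement that the 2-circulant inequalities can make to the triangle bound. The drop of about 10% seen in [10] for positive weights is the most that the unswitched inequalities can ever achieve. Switching can do slightly better for non-negative weights, although it did not do so in those experiments. The long inequalities define facets and may help on particular instances, but they do not raise the largest possible improvement.

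Three questions remain open. First, our extremal instances are very large (the second one in Theorem 4 can be built with $N=45$), and we do not know how small they can be. Second, our limits are not proved for the larger families separated in [12, 13]. Does one full round of lift-and-project on the metric polytope obey the same curve $\phi_2$? Third, what are the corresponding constants when a semidefinite constraint is present in both relaxations?
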